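# Chasing Convex Functions with Advice: Near-Linear Robustness Characterizes Inner Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex function chasing with black-box advice in a real normed space. An online algorithm must pay at most $1+\epsilon$ times the cost of the advice (*consistency*) while keeping its worst-case ratio against a baseline small (*robustness*). We determine all spaces in which robustness can be nearly linear in $1/\epsilon$. In dimension at least three, they are exactly the inner product spaces. Every other norm, however smooth and however close to Euclidean, forces robustness $\Omega(\epsilon^{-1-c})$ for some $c>0$. In dimension two they form a larger class, which we describe by an explicit curvature condition. On all of these spaces, one meta-algorithm attains the optimal robustness $\Theta(\epsilon^{-1}\log(1/\epsilon))$. In particular, the $O(d/\epsilon)$ robustness asked for by Christianson, Handina and Wierman is impossible for every norm in every dimension $d\ge2$.

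## 1 Introduction

In convex function chasing (CFC), a player in a normed space $X$ sees convex functions $f_1,f_2,\dots$ one at a time. It answers $f_t$ with a point $x_t$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. In convex body chasing (CBC), each request is instead a convex set that must contain $x_t$. Both problems go back to Friedman and Linial (1993).

Christianson, Handina and Wierman (2022) gave the player untrusted advice, such as the decisions of a learned policy. Their algorithm Interp is $(\mu(X)+\epsilon)$-consistent and $O(\epsilon^{-2})$-competitive with a given baseline. The rectangular constant $\mu(X)\in[\sqrt2,3]$ is smallest in Hilbert space. They asked whether $(1+\epsilon)$-consistency is compatible with $O(d/\epsilon)$-robustness in dimension $d$. No better dependence on $\epsilon$ is possible, even on the line (Rutten et al., 2022).

It is not evident that the norm should matter here. Without advice, the optimal competitive ratio is $\Theta(d)$ for every norm (Sellke, 2020; Christianson, 2026). With advice at bounded distance from the baseline, a linear dependence on $1/\epsilon$ is achievable in every norm (Christianson et al., 2022). This leads to our question: *for which norms can $(1+\epsilon)$-consistency be had at a price nearly linear in $1/\epsilon$?*

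### 1.1 Contributions

We answer the question for all normed spaces of dimension at least two. Let $R_X(\epsilon)$ be the best ratio against a baseline that a $(1+\epsilon)$-consistent meta-algorithm can guarantee on $X$. Call a normed plane *elliptic* if, in polar coordinates, its norm is $r\,n(\theta)$ with $n\in C^2$ and $n+n''>0$, and $r\,(n+n'')^{-1/3}$ is again a norm.

**Theorem 1.** *Let $X$ be a real normed space of dimension at least two, possibly infinite.*

*(a) If $X$ is an inner product space or an elliptic plane, then $R_X(\epsilon)=\Theta(\epsilon^{-1}\log(1/\epsilon))$. For inner product spaces the constants are absolute.*

*(b) Otherwise, there is $c=c(X)>0$ such that $R_X(\epsilon)\ge c\,\epsilon^{-1-c}$ for all $\epsilon\in(0,1]$.*

In finite dimension the same classification holds for robustness against the offline optimum, over all online algorithms. The lower bounds allow randomization, and part (b) needs only line segments as requests.

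The main content is part (b). We first show that near-linear robustness forces a monotonicity property of the slices of the dual unit ball. We then show that this property forces smoothness, and that in dimension three only ellipsoids have it. The gap in the exponent is uniform over norms at a given distance from Euclidean (Corollary 6).

The obstruction can be invisible in every plane. For small $\delta>0$, equip $\mathbb R^3$ with the non-Euclidean norm $\|x\|_2+\delta\|x\|_4$. Each two-dimensional subspace is $C^4$-close to Euclidean, hence elliptic, so it falls under (a). The whole space falls under (b).

### 1.2 Related work

**Convex chasing.** Argue et al. (2021) and Sellke (2020) obtained $O(d)$-competitive algorithms. We use Sellke's theorem that CFC has a $(d+1)$-competitive algorithm in every $d$-dimensional normed space. Like that paper, we analyze our algorithm in continuous time. Christianson (2026) proved an $\Omega(d)$ lower bound for every norm.

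**Online algorithms with black-box advice.** Antoniadis et al. (2020) combine advice with a baseline in metrical task systems. Christianson, Shen and Wierman (2023) obtain $(1+\epsilon)$-consistency there with ratio $2^{O(1/\epsilon)}$ against the baseline, and show this is optimal for general task systems. Playing the mean decision of their algorithm gives $R_X(\epsilon)\le2^{O(1/\epsilon)}$ for every $X$. On the line, Rutten et al. (2022) prove robustness bounds $O(\epsilon^{-2})$ and $\Omega(\epsilon^{-1})$. We borrow two devices from the lower bounds of these last two papers: advice that recedes geometrically, and a small hitting cost centered at the advice.

**Geometry of normed spaces.** In dimension at least three, inner product spaces are characterized by $\mu(X)=\sqrt2$ (Joly, 1969) and by nonexpansiveness of the radial retraction (de Figueiredo and Karlovitz, 1967). Both quantities enter the analysis of Interp, whereas Theorem 1 concerns all algorithms. The last step of our rigidity proof is a version of the Maschke–Pick–Berwald theorem, which says that a smooth nondegenerate hypersurface with vanishing cubic form is a quadric (see Nomizu and Sasaki, 1994). We prove the low-regularity case that we need. Elliptic planes correspond to the ovals of nonnegative affine curvature in classical affine geometry (see Blaschke, 1923).

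### 1.3 Notation

A functional $\phi$ *norms* $v$ if $\|\phi\|_*\le1$ and $\phi(v)=\|v\|$. We write $[x,y]$ for a segment, $z_+=\max\{z,0\}$, and $\Gamma'(y;v)$ for a one-sided directional derivative. Throughout, $0<\epsilon\le1$, and asymptotics refer to $\epsilon\to0$.

## 2 Preliminaries

An instance consists of $x_0\in X$ and convex functions $f_1,\dots,f_T:X\to\mathbb R_+$, with $T$ unknown in advance. An algorithm with decisions $x_t$ has cost
$$C_{\rm Alg}=\sum_{t=1}^T f_t(x_t)+\|x_t-x_{t-1}\|.$$

### 2.1 Consistency, robustness and meta-algorithms

We follow the definitions of Christianson et al. (2022). The advice Adv plays $a_t$ and the baseline Rob plays $s_t$, with $a_0=s_0=x_0$. A *meta-algorithm* sees $f_t,a_t,s_t$ before choosing $x_t$.

**Definition.** A meta-algorithm is *$(c,r)$-bicompetitive* if $C_{\rm Alg}\le\min\{c\,C_{\rm Adv},\,r\,C_{\rm Rob}\}$ for all instances and all Adv, Rob. We let $R_X(\epsilon)$ be the infimum of those $r$ for which $(1+\epsilon,r)$ is achievable.

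The instance $f_1\equiv1$ shows that $r\ge1$.

An algorithm is *$c$-consistent* if $C_{\rm Alg}\le c\,C_{\rm Adv}$ always. It is *$r$-robust* if its cost is always at most $r$ times the offline optimum. Let $R^{\rm opt}_X(\epsilon)$ be the best robustness of a $(1+\epsilon)$-consistent algorithm. If $\dim X=d$, then
$$R_X(\epsilon)\le R_X^{\rm opt}(\epsilon)\le(d+1)R_X(\epsilon).$$
For the first inequality, ignore Rob. For the second, let Rob be Sellke's algorithm. It therefore suffices to study $R_X$.

### 2.2 Elliptic planes

Let $N$ be a norm on the plane that is $C^2$ away from the origin. Its Hessian at $y$ annihilates $y$, so as a quadratic form in $v$ it is a multiple of $\det(y,v)^2$.

**Definition.** The plane is *elliptic* if there is a norm $\Gamma$ such that
$$\nabla^2N(y)[v,v]=\frac{\det(y,v)^2}{\Gamma(y)^3}\qquad(y\ne0).\tag{1}$$

For $N=r\,n(\theta)$, this gives $\Gamma=r\,(n+n'')^{-1/3}$, as in Section 1.1. In the Euclidean plane, $\Gamma=N$.

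## 3 Warmup: Zigzags and a Limit for Every Norm

Suppose the baseline rests at the origin, the advice travels outward, and each request is the segment between them. A robust algorithm must eventually fall behind the advice. If the advice travels along a ray, falling behind is free. If it zigzags, falling behind requires a detour.

**Definition.** Let $0<h\le1$ and $q>0$. An *$(h,q)$-zigzag* is a unit vector $e=v_1+v_2+v_3$ such that

- $\sum_i\|v_i\|\le1+qh$, and
- each $v_i$ is normed by some $\phi_i$ with $\phi_i(e)=1-h$.

Here $h$ measures the price of falling behind, and $qh$ bounds the movement that the advice wastes.

**Proposition 2.** *Suppose $X$ has an $(h,q)$-zigzag with $\frac12\le q\le2$. Then every $(1+\epsilon,r)$-bicompetitive meta-algorithm satisfies*

*(a) $8r\ge\big(h/(24\epsilon)\big)^{1/q}$;*

*(b) $8r\epsilon\ge\sum_{n=1}^N n^{-q}-24N\epsilon/h$ for every integer $N\ge1$.*

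The proof is in Appendix A.1. To find zigzags, we slice the dual ball. For a unit vector $e$, $w\in X$ and $0<h<2$, put
$$\sigma_h(w)=\min_{u\in\mathbb R}\big\{\|w+ue\|-(1-h)u\big\}.\tag{2}$$
The minimum exists by coercivity. At a minimizer $u$, the subdifferential chain rule gives a functional $\phi$ that norms $w+ue$ and has $\phi(e)=1-h$. Conversely, for any such pair $(u,\phi)$,
$$\sigma_h(w)=\phi(w),\tag{3}$$
because $\phi(w)$ bounds the objective in (2) from below and equals it at $u$. Thus $\sigma_h$ is the support function of the slice $\{\|\phi\|_*\le1,\ \phi(e)=1-h\}$.

Given $w_1+w_2+w_3=0$, we measure this slice by $W(h)=\sum_i\sigma_h(w_i)\ge0$.

**Definition.** $X$ is *cap-monotone* if $W(h)/\sqrt h$ is nonincreasing on $(0,1]$ for every unit vector $e$ and every such triple.

By (2), this property passes to subspaces.

**Lemma 3.** *Let $q>0$ and $0<h_0<h_1\le1$. If*
$$W(h_1)\,h_1^{-1/(1+q)}>W(h_0)\,h_0^{-1/(1+q)},\tag{4}$$
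*then $X$ has an $(h,q)$-zigzag with $h\ge h_0$.*

*Proof.* By (2), $W$ is concave on $(0,2)$, hence locally Lipschitz. By (4), there is a point of differentiability $h\in(h_0,h_1)$ with $(1+q)hW'(h)>W(h)\ge0$.

Let $u_i$ attain $\sigma_h(w_i)$. Then $\sum_iu_i$ is a supergradient of $W$ at $h$, so it equals $W'(h)$. The vectors $v_i=(w_i+u_ie)/W'(h)$ sum to $e$ and have the required norming functionals. Finally,
$$\sum_i\|v_i\|=\frac{W(h)}{W'(h)}+1-h<1+qh.\qquad\blacksquare$$

If $X$ is not cap-monotone, then (4) holds for $q=1$, and by continuity for some $q\in[\frac12,1)$. Proposition 2(a) then gives
$$X\text{ not cap-monotone}\ \Longrightarrow\ R_X(\epsilon)\ge c\,\epsilon^{-1-c}\text{ for some }c>0.\tag{5}$$

Every plane has zigzags with $q$ only slightly above $1$. In Appendix A.2 we combine these with Proposition 2(b) to obtain the following bound.

**Theorem 4.** *There are absolute constants $c,\epsilon_0>0$ such that $R_X(\epsilon)\ge c\,\epsilon^{-1}\log(1/\epsilon)$ whenever $\dim X\ge2$ and $\epsilon\le\epsilon_0$.*

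## 4 Beyond the Universal Limit: Which Norms Attain It

### 4.1 Rigidity of cap-monotone spaces

Our main geometric result makes no regularity assumption on the norm.

**Theorem 5.** *A cap-monotone plane is elliptic. A cap-monotone space of dimension at least three is an inner product space.*

We prove this in Appendix B. The reason for the dimension threshold is as follows. For a smooth norm, $W(h)/\sqrt h$ has a term of order $\sqrt h$ that changes sign when the triple is negated. Monotonicity forces this term to vanish. In the plane it cancels automatically. In three dimensions, its vanishing is an overdetermined system of differential equations for the norm. Most of the work lies in deriving enough smoothness to make this argument valid.

The conclusion is stable under perturbation.

**Corollary 6.** *For every $n\ge3$ and $\delta>0$ there is $c>0$ with the following property. If $X$ has an $n$-dimensional subspace at Banach–Mazur distance at least $1+\delta$ from $\ell_2^n$, then $R_X(\epsilon)\ge c\,\epsilon^{-1-c}$.*

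*Proof.* By John's theorem, the subspace is isometric to $\mathbb R^n$ with a norm satisfying $\|x\|_2/\sqrt n\le\|x\|\le\|x\|_2$. The norms of this kind at distance at least $1+\delta$ from $\ell_2^n$ form a compact set. By Theorem 5, each satisfies (4) for some $e,w_i,h_0,h_1$ and $q\in[\frac12,1)$.

For $h\le1$, minimizers in (2) satisfy $|u|\le2\|w\|/h$. Hence $\sigma_h(w)$ depends continuously on the norm, with $e$ renormalized, and (4) persists in a neighborhood. A finite subcover gives a common $q<1$ and a common lower bound on $h$. Apply Lemma 3 and Proposition 2(a). ∎

### 4.2 Fade: an optimal meta-algorithm for all remaining spaces

Let $X$ be an inner product space or an elliptic plane. In the first case set $\Gamma=\|\cdot\|$ and $\Lambda=1$. In the second take $\Gamma$ from (1), scaling the determinant so that $\|\cdot\|\le\Gamma\le\Lambda\|\cdot\|$ for some $\Lambda\ge1$.

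For $y\ne0$, let $J_y$ be the derivative of the norm at $y$, and define the *defect*
$$D_y(v)=\|v\|-J_y(v).$$
It is the part of a move $v$ from $y$ that does not increase the distance to the origin. As a function of $v$, it is nonnegative, sublinear and $2$-Lipschitz. The next lemma bounds how much an inward correction increases it.

**Lemma 7.** *There is $\nu\in(0,\frac12]$, equal to $\frac12$ in inner product spaces, such that*
$$(1-\theta)\,D_y(v-uy)\le D_y(v)$$
*whenever $y\neq0$, $0\le\theta<1$ and $0\le u\le\theta\max\{\Gamma'(y;v),\,\nu\|v\|\}/\Gamma(y)$.*

Like Interp, our algorithm plays a point between the advice and the baseline. Its weight on the advice is a product of two factors. The first decays at essentially the rate that Lemma 7 permits. The second reaches zero once the advice has wasted enough cost.

> **Algorithm 1: Fade(Adv, Rob; $\epsilon$)**
>
> Let $\gamma\in(0,1)$ solve $4\Lambda\gamma+3\gamma(1+\ln(1/\gamma))=\epsilon/2$. Set $M=2\Lambda/\gamma$ and $B=8M/\nu$.
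>
> Start with $a=s=x_0$ and $A=S=Z=0$, and write $y=a-s$. In round $t$, simulate three stages in continuous time.
>
> 1. Move $s$ straight to $s_t$ at unit speed, then wait for time $f_t(s_t)$. Meanwhile $\dot S=1$ and $\dot Z=\Lambda$.
> 2. Move $a$ straight to $a_t$ at unit speed. Meanwhile $\dot A=1$ and $\dot Z=\max\{\Gamma'(y;\dot y),\nu\}$.
> 3. Wait for time $f_t(a_t)$. Meanwhile $\dot A=1$ and $\dot Z=\nu$.
>
> At every moment, let $\lambda=0$ if $S=0$. Otherwise let $\lambda=\pi_1\pi_2$, where
> $$\zeta=\Big(\frac Z{MS}-\gamma\Big)_+,\qquad \pi_1=\frac1{1+\zeta+\min\{\zeta,1\}},$$
> $$U=(1+\epsilon)A+S-\|y\|,\qquad \pi_2=\min\Big\{1,\Big(2-\frac U{BS}\Big)_+\Big\}.$$
>
> After stage 3, play $x_t=s+\lambda y$.

**Theorem 8.** *Fade is $(1+\epsilon,\,2B+M+1)$-bicompetitive.*

We prove Lemma 7 and Theorem 8 in Appendix C. Since $x_t\in[s_t,a_t]$, Fade also respects any convex constraints that both of its inputs respect.

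*Proof of Theorem 1.* We have $1/\gamma=O((\Lambda+\log(1/\epsilon))/\epsilon)$, so Theorems 4 and 8 give (a). Theorem 5 and (5) give (b). ∎

## 5 Conclusion

We have classified the normed spaces on which near-perfect consistency has a near-linear price. From dimension three onward, this algorithmic property is equivalent to the parallelogram law. There is also a gap: in dimension at least two, robustness $\epsilon^{-1-o(1)}$ is achievable only if the optimum is $\Theta(\epsilon^{-1}\log(1/\epsilon))$.

We do not determine the exact growth rate in case (b), or optimize the dependence of $R_X^{\rm opt}$ on $d$. It would also be interesting to make the constant in Corollary 6 explicit.

## Appendix A: Lower bounds

### A.1 Proof of Proposition 2

To request a segment or a point $K$, we issue $3\operatorname{dist}(\cdot,K)$, possibly plus a $1$-Lipschitz hitting cost. Replacing each decision by a nearest point of $K$ never increases the total cost. Neither does replacing a random decision by its mean. We may therefore assume that Alg is deterministic and always plays in $K$.

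Let $x_0=0$. Fix the zigzag and put $L=\sum_i\|v_i\|\in[1,3]$.

**Claim.** *Suppose that after some opening requests, Adv is at $e$ and has paid $1$, Alg is at $(1-\eta_0)e\in[0,e]$, and Rob can be at the origin at total cost $S$. Then*
$$2\eta_0+24\epsilon/h\ \ge\ \max\{1,4rS\}^{-q}.\tag{6}$$

*Proof.* Let $\delta=\epsilon/108$ and $\rho_j=(1+\delta)^j$. We continue the instance in cycles $j=0,1,\dots$. In cycle $j$, put
$$b_i=\rho_j\big(e+\delta(v_1+\dots+v_i)\big),\qquad 0\le i\le3,$$
so that $b_0=\rho_je$ and $b_3=\rho_{j+1}e$. For $i=1,2,3$ we request $[0,b_i]$, Adv plays $b_i$, and Rob plays $0$.

Write Alg's positions in the cycle as $\lambda_ib_i$, with $\lambda_0=1-\eta_j$ and $\lambda_3=1-\eta_{j+1}$. Let $c_j$ be its cost in the cycle, and let $V_j=\sum_i|\lambda_i-\lambda_{i-1}|$.

After $k$ cycles, the instance could end with the request $\{\rho_ke\}$, which costs Adv nothing. Consistency gives
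$$1-\eta_0+\sum_{j<k}c_j+\eta_k\rho_k\le(1+\epsilon)\big(1+L(\rho_k-1)\big).\tag{7}$$

Alg's $i$th step in cycle $j$ is the vector
$$\lambda_{i-1}\delta\rho_jv_i+(\lambda_i-\lambda_{i-1})b_i.\tag{8}$$
Apply $\phi_i$ to (8) and sum over $i$. Since $\lambda_{i-1}\ge\lambda_0-V_j$ and $\|b_i-\rho_{j+1}e\|\le\delta L\rho_j$,
$$c_j\ge(1-\eta_j)\delta L\rho_j-(1-h)\rho_{j+1}(\eta_{j+1}-\eta_j)-2\delta L\rho_jV_j.\tag{9}$$

We bound the last term. As $\|b_i\|\ge\rho_j/2$, (8) gives $\rho_jV_j\le2(c_j+\delta L\rho_j)$. By (7), $\sum_{j<k}c_j\le6\rho_k$. Also $\sum_{j<k}\delta L\rho_j\le3\rho_k$. Hence
$$\sum_{j<k}2\delta L\rho_jV_j\le108\,\delta\rho_k=\epsilon\rho_k.$$

Put $\Sigma_k=\sum_{j<k}\delta\rho_j\eta_j$. Summation by parts gives
$$\sum_{j<k}\rho_{j+1}(\eta_{j+1}-\eta_j)=\rho_k\eta_k-\eta_0-\Sigma_k.$$
Substituting (9) into (7), we obtain $h\rho_k\eta_k\le h\eta_0+(L-1+h)\Sigma_k+4\epsilon\rho_k$. With $\theta=4\epsilon/h$, this implies
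$$\rho_k\eta_k\le\eta_0+\theta\rho_k+(1+q)\Sigma_k.$$

By induction, $\eta_k$ is at most the solution $\bar\eta_k$ of the corresponding equality. That solution satisfies
$$\bar\eta_0=\eta_0+\theta,\qquad\bar\eta_{k+1}=\bar\eta_k+\frac{\delta}{1+\delta}(q\bar\eta_k+\theta).$$
Since $1+q\delta/(1+\delta)\le(1+\delta)^q$ and $q\ge\frac12$,
$$\eta_k\le(\eta_0+\theta+\theta/q)\rho_k^q\le(\eta_0+12\epsilon/h)\rho_k^q.$$

Let $Q=(2\eta_0+24\epsilon/h)^{-1/q}$. If $Q<1$, then (6) holds. Otherwise, end the instance at the largest $k$ with $\rho_k\le Q$. Then $\eta_k\le\frac12$, so Alg is at distance at least $\rho_k/2\ge Q/4$ from $x_0$. Rob has paid $S$. Hence $Q\le4rS$, which gives (6). ∎

For (a), open with the single request $\{e\}$ and apply (6) with $\eta_0=0$ and $S=2$. This instance uses only segments and points.

For (b), open with $N$ requests of $[0,e]$, each carrying the hitting cost $\|x-e\|/(4r)$. Adv plays $e$, Rob plays $0$, and Alg plays $(1-\eta^{(n)})e$ in round $n$. Ending the instance with $\{e\}$ shows that $\sum_n\eta^{(n)}/(4r)\le\epsilon$. Applying the Claim after round $n$, with $S=n/(4r)$, gives $n^{-q}\le2\eta^{(n)}+24\epsilon/h$. Sum over $n$. ∎

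### A.2 Proof of Theorem 4

Take any plane in $X$. By John's theorem, it carries a Euclidean norm $|\cdot|$ with $|x|/\sqrt2\le\|x\|\le|x|$, and a vector $e$ with $\|e\|=|e|=1$. Let $w$ be a Euclidean unit vector orthogonal to $e$, and use the triple $(w,-w,0)$. By (2), $W(1)\ge\sqrt2$ and
$$W(h)\le2\min_u\big\{\sqrt{1+u^2}-(1-h)u\big\}\le2\sqrt{2h}.$$

Let $h_0=\sqrt\epsilon$, $m=\ln(1/h_0)$ and $q=1+5/m$, with $\epsilon$ small enough that $m\ge5$. Then
$$W(h_0)h_0^{-1/(1+q)}\le2\sqrt2\exp\Big(-\frac{m(q-1)}{2(1+q)}\Big)\le2\sqrt2\exp(-5/6)<W(1).$$
Lemma 3 provides an $(h,q)$-zigzag with $h\ge h_0$.

Take $N=\lfloor1/h_0\rfloor$ in Proposition 2(b). For $n\le N$ we have $n^{-q}\ge\exp(-5)/n$, and $N\epsilon/h\le1$. Therefore $8r\epsilon\ge\exp(-5)\,m-24$. ∎

## Appendix B: Proof of Theorem 5

Throughout this appendix, $X$ is cap-monotone.

### B.1 Two-dimensional subspaces

**Lemma 9.** *Let $p,w$ be linearly independent and $g(t)=\|p+tw\|$. Then $g\in C^2$, $g''>0$, and $(g'')^{-1/3}$ is convex.*

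*Proof.* We work in the plane spanned by $p,w$ and assume $\|w\|=1$.

**Step 1: strict convexity.** Suppose the unit sphere contains a segment $[e-v,e+v]$ with $v\ne0$. For the triple $(v,-v,0)$, taking $u=1$ in (2) gives $W(h)\le2h$. Cap-monotonicity gives $W(h)\ge\sqrt h\,W(1)$, and $W(1)=2\operatorname{dist}(v,\mathbb Re)>0$. These bounds conflict for small $h$.

Hence $g$ is strictly convex, with slopes tending to $\pm1$. Its conjugate $\psi(y)=\max_t\{ty-g(t)\}$ is convex and $C^1$ on $(-1,1)$, and $\psi'$ maps this interval onto $\mathbb R$.

**Step 2: chords of $\psi$.** For $y\in(-1,1)$ and small $H>0$, let $-\alpha<0<\beta$ be the two solutions $s$ of
$$\psi(y+s)-\psi(y)-s\psi'(y)=H.\tag{10}$$
Since $\psi'$ is unbounded at both ends, they exist for all $H$ up to a threshold that is locally uniform in $y$. They are continuous in $(y,H)$.

Let $t=\psi'(y)$, $e=(p+tw)/g(t)$ and $h=H/g(t)$. We claim that $\sigma_h(w)=y+\beta$. Define $\phi$ by $\phi(w)=y+\beta$ and $\phi(p)=-\psi(y+\beta)$, and let $t'=\psi'(y+\beta)>t$.

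Then $\phi(p+\tau w)\le g(\tau)$ for all $\tau$, with equality at $t'$. By homogeneity, the convex function $\|\cdot\|-\phi$ has a local, hence global, minimum $0$ at $p+t'w$. So $\phi$ norms $p+t'w$, which is a positive multiple of a vector $w+ue$. By (10), $\phi(p+tw)=g(t)-H$, that is, $\phi(e)=1-h$. The claim follows from (3).

Likewise $\sigma_h(-w)=\alpha-y$. For the triple $(w,-w,0)$ we thus have $W(h)=\alpha+\beta$. Hence $8H/(\alpha+\beta)^2$ is nondecreasing in $H$ for small $H$, locally uniformly in $y$. Define
$$k(y)=\lim_{H\downarrow0}\frac{8H}{(\alpha+\beta)^2}.$$
Locally, $k$ is an infimum of continuous functions, so it is upper semicontinuous. By (10), $k=\psi''$ wherever $\psi'$ is differentiable.

**Step 3: $\psi'$ is locally Lipschitz.** On a compact subinterval, the monotonicity in Step 2 gives $H\le C(\alpha+\beta)^2$ for small $H$. Given a short interval $[y_1,y_2]$ in it, choose $y$ inside where $\psi'$ equals the slope of the chord. Let $H$ be the largest gap between the chord and the graph. Either $H=0$ or $\alpha+\beta=y_2-y_1$. Thus
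$$0\le\psi(y_1)+\psi(y_2)-2\psi\big(\tfrac{y_1+y_2}2\big)\le2H\le2C(y_2-y_1)^2.$$
So $\psi'$ is locally Lipschitz, and $\psi''=k$ almost everywhere.

**Step 4: $k$ is convex.** By (10), $H=\int_0^\beta(\beta-s)k(y+s)\,ds$. Thus $2H/\beta^2$ is the mean of $k$ under a probability measure $\mu_+$ on $[y,y+\beta]$ with barycenter $y+\beta/3$. Similarly, $2H/\alpha^2$ is its mean under a probability measure $\mu_-$ on $[y-\alpha,y]$ with barycenter $y-\alpha/3$.

The mixture $\mu=(\alpha\mu_++\beta\mu_-)/(\alpha+\beta)$ has barycenter $y$, and
$$\int k\,d\mu=2H\,\frac{\alpha^2-\alpha\beta+\beta^2}{\alpha^2\beta^2}\ge\frac{2H}{\alpha\beta}\ge\frac{8H}{(\alpha+\beta)^2}\ge k(y).\tag{11}$$

Suppose $k$ exceeds its affine interpolant $\ell\ge0$ somewhere on an interval $[y_1,y_2]$. By upper semicontinuity, $k-\ell$ has a rightmost maximizer $y$, which is interior. Since $k(y)>0$, we have $\alpha+\beta\to0$ as $H\to0$. For small $H$, the measure $\mu$ is therefore supported in $[y_1,y_2]$. It gives positive mass to points right of $y$, so $\int(k-\ell)\,d\mu<(k-\ell)(y)$. This contradicts (11).

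Hence $k$ is convex. In particular it is continuous, so $\psi\in C^2$ and $\psi''=k$ everywhere.

**Step 5: $k^{-2/3}$ is concave.** The convex function $k$ has a second-order expansion at almost every $y$. At such a point with $k(y)>0$, put $z=\sqrt{2H/k(y)}$. Equation (10) reads
$$z^2=s^2\Big(1+\frac{k'}{3k}s+\frac{k''}{12k}s^2+o(s^2)\Big).$$
Inverting the series gives the two solutions
$$s=\pm z-\frac{k'}{6k}z^2\pm\frac{5k'^2-3kk''}{72k^2}z^3+o(z^3).$$
The last inequality in (11) says $\alpha+\beta\le2z$. Therefore $3kk''\ge5k'^2$.

Let $\omega=k^{-2/3}$ on $\{k>0\}$. Convexity gives $dk'\ge k''\,dy$ as measures, so
$$d\omega'=\tfrac{10}9k^{-8/3}k'^2\,dy-\tfrac23k^{-5/3}\,dk'\le0.$$
Thus $\omega$ is concave on each component of $\{k>0\}$. This set is nonempty because $\psi'$ is not constant. A concave function on a bounded interval is bounded above, so $k$ is bounded away from zero on each component. By continuity, $k>0$ on all of $(-1,1)$.

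Finally, $g'=(\psi')^{-1}$ is $C^1$, with $g''=\omega(g')^{3/2}>0$. The function $(g'')^{-1/3}=\omega(g')^{-1/2}$ is locally Lipschitz, with derivative $-\frac12\omega'(g')$ almost everywhere. This derivative is nondecreasing. ∎

Suppose $\dim X=2$. By Lemma 9 and homogeneity, the norm is $C^2$ away from $0$, and (1) defines a positive, even, $1$-homogeneous function $\Gamma$. On a line missing the origin,
$$\Gamma(p+tw)=|\det(p,w)|^{2/3}g''(t)^{-1/3},$$
which is convex. So $\Gamma$ is a norm, and $X$ is elliptic.

### B.2 Third derivatives in dimension three

The parallelogram law involves only two vectors, so it remains to treat $X=\mathbb R^3$. Let $F(x)=\|(x,1)\|$ for $x\in\mathbb R^2$. By Lemma 9, the norm has two-sided directional derivatives away from $0$. Being convex, it is $C^1$ there. Also, $F$ is strictly convex.

**Lemma 10.** *$F$ is $C^2$, and $\nabla^2F$ is positive definite and locally Lipschitz.*

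*Proof.* Let $x$ range over a compact set, and let $\|(\xi,0)\|=1$. Put $g(t)=F(x+t\xi)$ and $\varphi=(g'')^{-1/3}$.

By compactness, $g'(3)-g'(2)$ and $g'(-2)-g'(-3)$ are bounded below by a positive constant. So $\varphi\le C$ at some point of $[2,3]$ and at some point of $[-3,-2]$, with $C$ uniform. By convexity, $0<\varphi\le C$ on $[-2,2]$, and $\varphi$ is $C$-Lipschitz on $[-1,1]$. Moreover,
$$2\ge\int_0^1g''(t)\,dt\ge\int_0^1(\varphi(0)+Ct)^{-3}\,dt,$$
which bounds $\varphi(0)$ away from zero. Hence $g''=\varphi^{-3}$ is uniformly Lipschitz near $t=0$.

It follows that each distributional derivative $\partial_\xi^3F$ is locally bounded. Every third partial derivative is a linear combination of these, so $F\in W^{3,\infty}_{\rm loc}$. Positive definiteness follows from $g''>0$. ∎

**Lemma 11.** *At almost every $x$ there is a linear form $\ell$ such that $\partial_\xi^3F=\ell(\xi)\,\partial_\xi^2F$ for all $\xi$.*

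*Proof.* By Rademacher's theorem, $\nabla^2F$ is differentiable at almost every $x$. Fix such a point and let $e=(x,1)/F(x)$. For $\xi\ne0$, put
$$w=(\xi,0),\qquad g(s)=F(x+s\xi),\qquad Q(\xi)=g''(0),\qquad \ell(\xi)=g'''(0)/g''(0),$$
and set $\ell(0)=0$. Then $\ell(t\xi)=t\ell(\xi)$ for all real $t$.

With $H=hF(x)$ and $u=F(x)/s$ for $s>0$, the objective in (2) becomes
$$\frac{g(s)-g(0)+H}{s}=g'(0)+\frac Hs+\frac{Qs}2+\frac{\ell Qs^2}6+o(s^2).$$
For small $H$ it has a critical point, determined by $sg'(s)-g(s)+g(0)=H$. This point satisfies $s=\sqrt{2H/Q}\,(1+O(\sqrt H))$. The objective is convex in $u$, so the critical point is a global minimizer. Thus
$$\sigma_h(w)=\partial_\xi F(x)+\sqrt{2HQ(\xi)}+\tfrac13H\,\ell(\xi)+o(H).$$

For nonzero $\xi_1,\xi_2,\xi_3$ with sum zero, the first terms cancel:
$$\frac{W(h)}{\sqrt H}=\sum_i\sqrt{2Q(\xi_i)}+\frac{\sqrt H}3\sum_i\ell(\xi_i)+o(\sqrt H).$$
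Cap-monotonicity forces $\sum_i\ell(\xi_i)\le0$. Negating the triple gives equality. So $\ell$ is additive, hence linear. ∎

### B.3 Integrating the equations

Polarizing Lemma 11 gives $3F_{ijk}=\ell_iF_{jk}+\ell_jF_{ik}+\ell_kF_{ij}$. Contracting with the inverse Hessian gives $\partial_i\ln\det\nabla^2F=\frac43\ell_i$. Define the locally Lipschitz matrix field
$$T=(\det\nabla^2F)^{-3/4}\,\nabla^2F,\qquad\text{so that}\qquad\nabla^2F=(\det T)^{-3/2}\,T.\tag{12}$$
Then $\partial_\xi T[\xi,\xi]=0$ almost everywhere, for all $\xi$. These are the classical Killing tensor equations:
$$\partial_1T_{11}=\partial_2T_{22}=0,\qquad\partial_2T_{11}+2\partial_1T_{12}=\partial_1T_{22}+2\partial_2T_{12}=0.$$
They imply $\partial_1^2T_{12}=\partial_2^2T_{12}=0$ as distributions. Hence, for constants $c_0,\dots,c_5$,
$$T_{12}=c_0+c_1x_1+c_2x_2+c_3x_1x_2,$$
$$T_{11}=c_4-2c_1x_2-c_3x_2^2,\qquad T_{22}=c_5-2c_2x_1-c_3x_1^2.$$
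Writing $m=x_1\xi_2-x_2\xi_1$, we get
$$T[\xi,\xi]=c_4\xi_1^2+2c_0\xi_1\xi_2+c_5\xi_2^2+2(c_1\xi_1-c_2\xi_2)m-c_3m^2.$$
For $p=(x,1)$ and $w=(\xi,0)$, the cross product is $p\times w=(-\xi_2,\xi_1,m)$. So $T[\xi,\xi]=(p\times w)^\top P\,(p\times w)$ for a constant symmetric $3\times3$ matrix $P$.

The matrix $P$ is positive definite. Indeed, every vector not parallel to the third basis vector $e_3$ has the form $p\times w$ with $\xi\ne0$. So $P$ is positive semidefinite, with kernel inside $\mathbb Re_3$. If $Pe_3=0$, then $T$ is constant, and by (12) so is $\nabla^2F$. This is impossible, since $F$ is Lipschitz and $\nabla^2F$ is positive definite.

Thus $P$ is the adjugate of the positive definite matrix $G=\sqrt{\det P}\,P^{-1}$. Let $F_0(x)=\sqrt{p^\top Gp}$. Lagrange's identity gives
$$T[\xi,\xi]=(p^\top Gp)(w^\top Gw)-(p^\top Gw)^2=F_0^3\,\nabla^2F_0[\xi,\xi].$$
The matrix $T/F_0^2$ is the Schur complement of $p^\top Gp$ in the $G$-Gram matrix of $(e_1,e_2,p)$. That Gram matrix has determinant $\det G$, so $\det T=F_0^2\det G$. By (12),
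$$\nabla^2F=(\det G)^{-3/2}\,\nabla^2F_0.$$

So $F$ is a positive multiple of $F_0$ plus an affine function. By homogeneity and continuity, $\|z\|=|z|+\chi(z)$ on $\{z_3\ge0\}$, for a Euclidean norm $|\cdot|$ and a linear form $\chi$. By evenness, $\|z\|=|z|-\chi(z)$ on $\{z_3\le0\}$. Both norms are differentiable at $e_1$, which forces $\chi=-\chi$. Hence $\|\cdot\|=|\cdot|$. ∎

## Appendix C: Analysis of Fade

### C.1 Proof of Lemma 7

The statement involves only two vectors, so the inner product case reduces to the Euclidean plane. Assume therefore that (1) holds and $v\ne0$.

First, there is $K\ge1$ such that $D_z(y)\le KD_y(z)$ for all unit vectors $y,z$. For $z\ne-y$, Taylor's formula gives
$$D_y(z)=\det(y,z)^2\int_0^1(1-t)\,\Gamma(y+t(z-y))^{-3}\,dt.$$
If $\|y-z\|\le1$, then $\Gamma\in[\frac12,\Lambda]$ on $[y,z]$, so the constant $(2\Lambda)^3$ works. On the compact set of pairs with $\|y-z\|\ge1$, the defect $D_y(z)$ is continuous and positive, while $D_z(y)\le2$. In the Euclidean plane $K=1$, since $D_y(z)=1-\langle y,z\rangle$. Set $\nu=1/(2K)$.

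**Case 1: $u\le\theta\nu\|v\|/\Gamma(y)$.** Scale so that $\|y\|=\|v\|=1$. Then $u\le\theta/K$. For $0\le s<1$, let $z=v-sy$ and $G(s)=D_y(z)$. We have
$$G'(s)=D_z(y)\le\frac{KG(s)}{\|z\|}\le\frac{KG(s)}{1-s}.$$
Hence $G(0)\ge(1-u)^KG(u)\ge(1-\theta)G(u)$.

**Case 2: $u\le\theta c$, where $c=\Gamma'(y;v)/\Gamma(y)>0$.** Let $w=v-cy$. If $w=0$, both defects vanish. Otherwise, $\Gamma'(y;w)=0$ shows that $w$ is independent of $y$ and that $\Gamma(y+tw)$ is nondecreasing for $t\ge0$.

By (1), $g(t)=\|y+tw\|$ then has nonincreasing second derivative for $t\ge0$. So $m(t)=\int_0^1(1-s)g''(ts)\,ds$ is nonincreasing. Taylor's formula gives $D_y(by+w)=m(1/b)/b$ for $b>0$. Therefore
$$D_y(v-uy)=\frac{m(1/(c-u))}{c-u}\le\frac{m(1/c)}{(1-\theta)c}=\frac{D_y(v)}{1-\theta}.\qquad\blacksquare$$

### C.2 Proof of Theorem 8

At the end of each round, $A$ and $S$ are the cumulative costs of Adv and Rob. The weight $\lambda$ is Lipschitz in simulated time, apart from a possible jump at time zero, when $y=0$. Indeed, it is constant just after time zero, and it vanishes while $S\le\epsilon A/(2B)$. So $x=s+\lambda y$ is a Lipschitz path. Statements about derivatives below hold almost everywhere.

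The update rules give
$$\|y\|\le\Gamma(y)\le Z,\qquad\Lambda S+\nu A\le Z\le\Lambda(S+A).$$
For $S>0$ we deduce three facts:
$$\pi_1Z\le MS,\qquad U\ge BS\ \Rightarrow\ \zeta>1,\qquad1-\lambda\le\min\{1,\gamma(A/S-1)_+\}.\tag{13}$$

- The first holds because $1/\pi_1\ge\zeta+\gamma\ge Z/(MS)$.
- For the second, $U\le2(A+S)\le2Z/\nu$, so $U\ge BS$ implies $Z\ge4MS$.
- For the third, $1-\pi_1\le2\zeta$, and $\pi_2<1$ only if $\zeta>1$. So $1-\lambda\le2\zeta\le\gamma(A/S-1)_+$.

Let $V$ be the length of the path $x$ so far, plus the integral of $\lambda$ over all stages of type 3. Define the waste and the potential by
$$E=A+S-\|y\|,\qquad\Phi=V+(1-\lambda)\|y\|-A.$$
Then $\dot E\ge0$, $U=E+\epsilon A$, and $\Phi=0$ initially.

**Stage 1.** The ratio $Z/S$ is nonincreasing, since $\dot Z=\Lambda\le Z/S$. The ratio $U/S$ is nonincreasing whenever it is at least $B$, since $\dot U\le2\le B$. Hence $\dot\lambda\ge0$. Writing $x=a-(1-\lambda)y$ with $a$ fixed, we get
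$$\dot\Phi\le\big(\dot\lambda\|y\|+1-\lambda\big)+\big(-\dot\lambda\|y\|+1-\lambda\big)=2(1-\lambda).\tag{14}$$

**Stages 2 and 3.** If $S=0$, then $\dot\Phi=-\dot E\le0$. Suppose $S>0$. Now both $\pi_1$ and $\pi_2$ are nonincreasing.

Let $P(\zeta)=1+\zeta+\min\{\zeta,1\}$ and $\theta=\zeta P'(\zeta)/P(\zeta)$. Let $I$ be the indicator of $\zeta>1$. Then $1-\theta=(1+I)\pi_1$, so
$$\frac\lambda{1-\theta}\le1-\frac I2.\tag{15}$$
Since $\dot\zeta\le(\zeta+\gamma)\dot Z/Z$, we have $-\dot\pi_1/\pi_1\le(\theta+2\gamma)\dot Z/Z$. We can therefore write $-\dot\lambda=\lambda u+b$, where
$$0\le u\le\theta\dot Z/Z,\qquad0\le b\le2\gamma\dot Z/Z+\pi_1|\dot\pi_2|.$$
By the second fact in (13), $|\dot\pi_2|\le I(\dot E+\epsilon)/(BS)$. The first fact and $B\ge4M$ then give
$$2b\|y\|\le4\gamma\Lambda+\tfrac I2(\dot E+\epsilon).\tag{16}$$

We claim that in both stages
$$\dot\Phi\le\Big(\frac\lambda{1-\theta}-1\Big)\dot E+2b\|y\|.\tag{17}$$

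In stage 2, $y\ne0$ except at one instant at most. There $\dot E=D_y(\dot y)$, $\dot\Phi=D_y(\dot x)-D_y(\dot y)$ and $\dot x=\lambda(\dot y-uy)-by$. Lemma 7 applies because $Z\ge\Gamma(y)$. Together with the Lipschitz bound on $D_y$, it gives (17).

In stage 3, $\dot E=1$ and $2u\|y\|\le2\theta\nu\le\theta$. Hence
$$\dot\Phi=\lambda+2|\dot\lambda|\,\|y\|-1\le\lambda(1+\theta)-1+2b\|y\|,$$
which again gives (17).

Combining (15)–(17), we obtain in both stages
$$\dot\Phi\le4\gamma\Lambda+\epsilon/2.\tag{18}$$

**Competitiveness with respect to Adv.** Let $\kappa=\gamma(1+\ln(1/\gamma))$, and let $\lambda_t$ be the weight at the end of round $t$. The third bound in (13) is nondecreasing in $A$ and nonincreasing in $S$. So at any time, both $\int(1-\lambda)\,dS$ and $\sum_t(1-\lambda_t)f_t(s_t)$ are at most
$$\int_0^A\min\{1,\gamma A/z\}\,dz=\kappa A.$$
Integrating (14) and (18), and using the choice of $\gamma$, gives at all times
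$$\Phi\le(4\gamma\Lambda+\epsilon/2+2\kappa)A=(\epsilon-\kappa)A.\tag{19}$$

By convexity, $f_t(x_t)\le\lambda_tf_t(a_t)+(1-\lambda_t)f_t(s_t)$. Since $\lambda$ is nonincreasing in stage 3, the first term is at most the integral of $\lambda$ over that stage. Thus
$$C_{\rm Fade}\le V+\sum_t(1-\lambda_t)f_t(s_t).\tag{20}$$
As $V\le A+\Phi$, (19) and (20) give $C_{\rm Fade}\le(1+\epsilon)C_{\rm Adv}$.

**Competitiveness with respect to Rob.** Whenever $\lambda>0$, we have $U<2BS$. At such times, (13) and (19) give
$$V=\Phi+A-\|y\|+\lambda\|y\|\le U+MS\le(2B+M)S.$$
By continuity, $V\le(2B+M)S$ also holds at the supremum of these times, taken to be zero if there are none. Afterwards $\lambda=0$ and $x=s$, so $\dot V\le\dot S$ and the bound persists. By (20), $C_{\rm Fade}\le(2B+M+1)\,C_{\rm Rob}$. ∎
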